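\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,bm,dsfont,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newcommand{\ID}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bh}{\bm{h}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\LARGE Truncated, Censored, and Payment-type Moments for\\[6pt]
Two-parameter Loss Models:\\[6pt]
Necessary and Sufficient Conditions}

\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf\em Abstract}.
The methods of truncated, censored, and payment-type moments of Poudyal (2021) fit a loss model using two fixed thresholds. Their asymptotic normality presupposes that the moment equations have a unique and smooth solution, and that paper verifies this only for the single-parameter Pareto model. We determine exactly when it is true for a (log) location-scale family with a smooth positive baseline density $f$. For censored moments it is always true. For payment-type moments it is true if and only if the Mills ratio is strictly convex. For truncated moments it is true if and only if $f$ has one critical point and $f/|f'|$ is strictly convex on each side of it. Log-concavity is neither necessary nor sufficient for the last condition. For each method we also find the exact set of samples for which the estimator exists. For Tweedie severities with power $p\ge2$, truncated moments identify the parameters for all thresholds if and only if $p\le3$. Finally, the equal efficiency of censored and trimmed moments in the Pareto model is strengthened to asymptotic equivalence of the estimators in general parametric models.

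\vspace{3mm}
{\bf\em Keywords \& Phrases}. Claim Severity; Generalized Pareto Distribution; Identifiability; Location-scale Family; Robust Estimation; Tweedie Distribution.
\end{quote}

\section{Introduction}

A few extreme claims can dominate the likelihood fit of a severity model. One remedy is to trim or winsorize fixed proportions of the sample before matching moments. This gives the methods of trimmed moments (MTM) of \citet{BJZ} and winsorized moments of \citet{ZBG}. Insurance contracts, however, are written in terms of fixed amounts, a deductible $d$ and a limit $u$. \citet{P21} therefore introduced three methods with fixed thresholds: truncated moments (MTuM), censored moments (MCM), and left-truncated, right-censored or payment-type moments (MTCM).

The general result of \citet[Theorem 2.3]{P21} is the asymptotic normality of the MTuM estimator. It is a conditional result, since it takes the parameter to be a differentiable function of the moments. For the Pareto I model, that paper checks this for all three methods and finds the samples for which a solution exists (Theorems 3.2, 3.4 and 3.7 there). It also shows that MCM and MTM are equally efficient in that model (Theorem 3.5 there). With one parameter, solvability comes down to the monotonicity of one function. The corresponding question for (log) location-scale and exponential dispersion families is left there as an open problem.

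Later work in this line keeps to fixed proportions \citep{PB,PZB} or to the Pareto I model \citep{P24}. The closest two-parameter results that we know concern truncated exponential families, where matching the sufficient statistics is maximum likelihood. There, uniqueness follows from general theory \citep{BN}. The truncated normal model and the possible non-existence of its estimates are studied by \citet{Cohen}, \citet{MD}, \citet{HD} and \citet{dC}; see also \citet{Petrella}. Outside exponential families, \citet{Kreer} give an existence criterion for the likelihood equations of the left-truncated loglogistic model, with a Pareto law as the boundary case, and leave uniqueness open. We know of no earlier necessary and sufficient condition on the shape of the model.

Our main result, Theorem \ref{thm:main}, gives such a condition for each of the three methods, over all location-scale families with a positive $C^2$ density. The conditions depend neither on the thresholds nor on the choice of moment functions within a natural class. The theorem also describes the set of attainable moments, which under truncation is bounded by generalized Pareto laws. It covers the lognormal, Weibull, Fr\'echet, loglogistic and log-$t$ models, and the Burr and GB2 models with known shapes. The special case of the truncated normal law with its first two moments is classical. Theorem \ref{thm:tweedie} finds a sharp threshold within the Tweedie exponential dispersion families, and Theorem \ref{thm:mtm} extends the connection between MCM and MTM.

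Our basic tool is the crossing argument of \citet{KN} and \citet{Ohlin}. The new work consists of counting the crossings, identifying the attainable moments, and proving necessity.

Section \ref{sec:methods} defines the methods and gives the results that hold for general models. Section \ref{sec:ls} treats location-scale families and Section \ref{sec:tw} Tweedie families. Examples and counterexamples are in Section \ref{sec:ex}, and Section \ref{sec:end} concludes. The remaining proofs are in Appendices \ref{app:A} and \ref{app:B}.

\section{Methods of Fixed-threshold Moments}\label{sec:methods}

\subsection{Definition}

Let $X,X_1,\dots,X_n$ be i.i.d.\ with cdf $F(\cdot|\bt)$, where $\bt$ lies in an open set $\Theta\subset\R^k$. Fix finite thresholds $d<u$ and put $Z=\min\{\max(d,X),u\}$. The three methods differ only in the set $E$ of losses that are retained:
\[
E=(d,u]\ \ \text{(MTuM)},\qquad E=\R\ \ \text{(MCM)},\qquad E=(d,\infty)\ \ \text{(MTCM)}.
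\]
We assume $\tau:=\PP_{\bt}(X\in E)>0$. For a continuous $\bh=(h_1,\dots,h_k)$, the sample and population moments are
\[
\widehat{\bmu}=\frac{\sum_i\bh(Z_i)\ID\{X_i\in E\}}{\sum_i\ID\{X_i\in E\}},
\qquad
\bmu(\bt)=\E_{\bt}[\bh(Z)\mid X\in E].
\]
The estimator $\widehat{\bt}$ is a solution of $\bmu(\bt)=\widehat{\bmu}$.

\begin{defn}
A method is \emph{well posed} if $\bmu$ is $C^1$ and one-to-one on $\Theta$, and its Jacobian $\bm A(\bt)$ is nonsingular everywhere. The set $\Omega=\bmu(\Theta)$ is its \emph{solvability region}.
\end{defn}

For a $C^1$ map $\bmu$, well-posedness is equivalent to the existence of a differentiable $g$ with $g(\bmu(\bt))=\bt$ for all $\bt$. This is the premise of \citet[Theorem 2.3]{P21}.

\begin{defn}
A pair $\bh=(h_1,h_2)$ of $C^1$ functions on $[d,u]$ is \emph{admissible} if $h_1'>0$ and $h_2'/h_1'$ is strictly increasing.
\end{defn}

The pairs $(x,x^2)$ and $(e^x,e^{2x})$ are admissible. So, when $X$ is a log-loss, one may match the first two moments of either the log-loss or the loss.

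We call a continuous function on an interval \emph{strictly quasi-concave} if it is first strictly increasing and then strictly decreasing, where either phase may be absent. Its negative is \emph{strictly quasi-convex}. Such a function takes each value at most twice. The following lemma is the standard crossing argument.

\begin{lemma}\label{lem:cross}
Let $\bh$ be admissible, let $N$ be bounded and continuous on $(d,u)$, and put $\Delta_j=\int_d^uh_j'N\,dx$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $N\not\equiv0$ and that, for some $x^*\in[d,u]$, $N\le0$ on $(d,x^*)$ and $N\ge0$ on $(x^*,u)$. If $\Delta_1=0$, then $\Delta_2>0$. In particular, $(\Delta_1,\Delta_2)\ne(0,0)$ for every $N$ with at most one zero.
\item Let $g_1,g_2$ be positive continuous densities on $[d,u]$ with the same $h_1$-moment. If $\log(g_1/g_2)$ is strictly quasi-convex, then $g_1$ has the strictly larger $h_2$-moment.
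\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\omega=h_2'/h_1'$. If $\Delta_1=0$, then $\Delta_2=\int(\omega(x)-\omega(x^*))h_1'(x)N(x)\,dx>0$. If $N$ has at most one zero, this applies to $N$ or to $-N$.

(b) The set $\{g_1<g_2\}$ is an interval. Hence $N(x)=\int_x^u(g_1-g_2)$ is in turn nonincreasing, increasing and nonincreasing. It vanishes at $d$ and $u$ and is not identically zero. Since $\Delta_j=\int h_j(g_1-g_2)$, part (a) applies.
\end{proof}

\begin{note}\label{note:crit}
Write $S_{\bt}(x)=\PP_{\bt}(X>x\mid X\in E)$, so that
\[
\mu_j(\bt)=h_j(d)+\int_d^uh_j'(x)S_{\bt}(x)\,dx .
\]
In the two-parameter models below, $S_{\bt}(x)$ is $C^1$ in $(\bt,x)$, and so $\bmu$ is $C^1$. By Lemma \ref{lem:cross}(a), a method is well posed if each of the following has at most one zero in $(d,u)$:
\begin{itemize}
\item every difference $S_{\bt}-S_{\bt'}$ with $\bt\ne\bt'$;
\item every derivative of $S_{\bt}$ with respect to $\bt$ in a nonzero direction.
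\end{itemize}
In those models these functions tend to zero at both ends of the support of $X$ given $X\in E$. By Rolle's theorem, it then suffices that the corresponding differences and derivatives of the conditional \emph{density} have at most two zeros in the interior of that support. \qed
\end{note}

\subsection{Asymptotic Properties}

Once well-posedness is known, the delta-method argument of \citet{P21} applies without further assumptions.

\begin{prop}\label{prop:AN}
For a well-posed method, the moment equations have a solution if and only if $\widehat{\bmu}\in\Omega$, and the solution is unique. For each $\bt$, the probability that there is no solution is exponentially small in $n$. The estimator is strongly consistent, and
\[
\widehat{\bt}\sim\mathcal{AN}\Big(\bt,\ \frac1{n\tau}\,\bm A^{-1}\bm\Sigma\,(\bm A^{-1})'\Big),
\qquad \bm\Sigma=\mathbb{C}ov_{\bt}[\bh(Z)\mid X\in E].
\]
\end{prop}

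\begin{proof}
By the inverse function theorem, $\Omega$ is open and $\bmu^{-1}$ is $C^1$. The difference $\widehat{\bmu}-\bmu(\bt)$ is the average of the vectors $(\bh(Z_i)-\bmu(\bt))\ID\{X_i\in E\}$ divided by the average of the indicators. These vectors are bounded and centered, with covariance $\tau\bm\Sigma$. The claims follow from Hoeffding's inequality, the strong law, the central limit theorem and the delta method.
\end{proof}

The MTM estimator with proportions $a,b$ matches $(1-a-b)^{-1}\int_a^{1-b}\bh(F^{-1}(v|\bt))\,dv$ to the average of $\bh(X_{i:n})$ over $\lfloor na\rfloor<i\le n-\lfloor nb\rfloor$.

\begin{thm}\label{thm:mtm}
Let $k\ge1$ and let $\bt_0$ be the true parameter. Suppose that $F=F(\cdot|\bt_0)$ is continuous, and strictly increasing near $d$ and near $u$. Put $a=F(d)$ and $b=1-F(u)$. Suppose that each $F(x|\cdot)$ and the MCM map $\bmu$ are differentiable at $\bt_0$, with $\bm A(\bt_0)$ nonsingular. Then any consistent solutions of the MCM and MTM equations satisfy
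\[
\sqrt n\,\big(\widehat{\bt}_{\rm MCM}-\widehat{\bt}_{\rm MTM}\big)\to\bm0\quad\text{in probability}.
\]
In particular, the two estimators have the same asymptotic covariance matrix.
\end{thm}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

For the exponential model, this gives the efficiency identity of \citet[Theorem 3.5]{P21}. The idea is that of the influence function identity in Theorem 3.6 of the same paper, and of the classical correspondence between Huber's location estimator and the trimmed mean \citep{Jaeckel}.

\section{Location-scale Families}\label{sec:ls}

Let $X=\xi+\sigma\varepsilon$, with $\bt=(\xi,\sigma)\in\R\times(0,\infty)$. In a log location-scale model, $X$ is the log-loss. Throughout this section, $\varepsilon$ has a known positive $C^2$ density $f$ on $\R$ and survival function $S$. Put
\[
\psi=-f'/f,\qquad r=1/\psi\ \ (\text{where }\psi\ne0),\qquad R=S/f .
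\]
Thus $R$ is the Mills ratio. The two shape conditions are the following.
\begin{enumerate}[label=(C\arabic*)]
\item $\psi$ has exactly one zero, and $|r|=f/|f'|$ is strictly convex on each side of it.
\item $R$ is strictly convex on $\R$.
\end{enumerate}
If $\psi$ has exactly one zero, integrability of $f$ forces $\psi<0$ to its left and $\psi>0$ to its right. So the zero is the mode.

\begin{lemma}\label{lem:shape}
Under (C1), the limits $\gamma_\pm=\lim_{y\to\pm\infty}r'(y)$ exist and lie in $[0,1]$. Moreover, $r'<\gamma_+$ to the right of the mode, $r'<\gamma_-$ to its left, and $1/f$ is convex. Under (C2), the limit $\gamma_0=\lim_{y\to\infty}R'(y)$ exists in $[0,\infty]$, and $R'<\gamma_0$. Finally, (C1) implies (C2), with $\gamma_0=\gamma_+/(1-\gamma_+)$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

An increasing affine change of $X$ preserves the family and the admissibility of $\bh$. So we take $(d,u)=(0,1)$. We use the parameters
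\[
s=(d-\xi)/\sigma\in\R,\qquad w=(u-d)/\sigma>0,
\]
and write $t=s+w$. A point $x\in(0,1)$ corresponds to the point $y=s+wx$ of the \emph{window} $(s,t)$. For MTuM, \emph{reflection} means replacing $f(y)$ by $f(-y)$ and $\bh(x)$ by the admissible pair $(-h_1(1-x),h_2(1-x))$. It changes $\bmu$ only by a sign and a reparametrization.

To describe the solvability regions, define for $\gamma\in\R$ and $\kappa\ge0$ with $1+\gamma\kappa>0$
\begin{equation}\label{eq:gp}
e_{\gamma,\kappa}(x)=\exp\Big(-\int_0^x\frac{\kappa\,dz}{1+\gamma\kappa z}\Big)=(1+\gamma\kappa x)^{-1/\gamma},\qquad 0\le x\le1,
\end{equation}
which is $e^{-\kappa x}$ when $\gamma=0$. Let $G_{\gamma,\kappa}$ be the law on $[0,1]$ with density proportional to $e_{\gamma,\kappa}$. Let $H_{\gamma,\kappa}$ be the law with survival function $e_{\gamma,\kappa}$ on $[0,1)$ and its remaining mass at $1$. These are truncated and censored laws of generalized Pareto type.

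The integrand in \eqref{eq:gp} is strictly increasing in $\kappa$. So, as $\kappa$ grows, $G_{\gamma,\kappa}$ decreases in the likelihood ratio order and $H_{\gamma,\kappa}$ in the stochastic order. Their $h_1$-moments decrease strictly and continuously, starting from $\bar m=\int_0^1h_1$ and from $h_1(1)$, respectively. Define
\begin{align*}
U_\gamma(m)&=\text{the $h_2$-moment of the law $G_{\gamma,\kappa}$ whose $h_1$-moment is $m$},\\
V_\gamma(m)&=\text{the $h_2$-moment of the law $H_{\gamma,\kappa}$ whose $h_1$-moment is $m$}.
\end{align*}
These are continuous functions on intervals with right endpoints $\bar m$ and $h_1(1)$.

If $\gamma\ge0$, then $H_{\gamma,\kappa}$ tends to the point mass at $0$ as $\kappa\to\infty$. So does $G_{\gamma,\kappa}$ if $0\le\gamma\le1$. Indeed, it is stochastically no larger than $G_{1,\kappa}$, whose cdf is $\log(1+\kappa x)/\log(1+\kappa)$. In these cases the intervals extend down to $h_1(0)$.

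Under (C1), let $U(m)=U_{\gamma_+}(m)$ for $m\le\bar m$. For $m\ge\bar m$, define $U(m)$ in the same way from the images of the laws $G_{\gamma_-,\kappa}$ under $x\mapsto1-x$. The two branches meet at the uniform law. Let $L=h_2\circ h_1^{-1}$, which is strictly convex, and let $V_\infty$ be its chord over $[h_1(0),h_1(1)]$. For a function $W$, put
\[
\Omega[W]=\{(m_1,m_2):\ h_1(0)<m_1<h_1(1),\ \ L(m_1)<m_2<W(m_1)\}.
\]

\begin{thm}\label{thm:main}
Let $f$ be a positive $C^2$ density on $\R$. For any finite thresholds and any admissible $\bh$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item The MTuM map is one-to-one if and only if (C1) holds. In that case MTuM is well posed and $\Omega=\Omega[U]$.
\item MCM is always well posed, and $\Omega=\Omega[V_\infty]$.
\item The MTCM map is one-to-one if and only if (C2) holds. In that case MTCM is well posed and $\Omega=\Omega[V_{\gamma_0}]$.
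\item If (C2) fails, the MTCM Jacobian is singular at some $\bt$. The same holds for MTuM if (C1) fails and $\psi$ has only one zero.
\end{enumerate}
\end{thm}

So for each method there are just two possibilities. Either all conclusions of Proposition \ref{prop:AN} hold at every $\bt$, or no function of the population moments recovers $\bt$.

Well-posedness is proved in the next three subsections. The regions, the necessity of the conditions and part (iv) are proved in Appendix \ref{app:A}. Given two different windows, $T$ denotes the increasing affine map of the first onto the second, and $\lambda$ its slope. A derivative in the direction $(\dot s,\dot w)\ne(0,0)$ moves $y=s+wx$ at the rate $\ell(y)=\dot s+\dot wx$, which is a nonzero affine function of $y$.

\begin{lemma}\label{lem:qc}
Let $\rho$ be positive and strictly convex on an open interval $I$, and let $T$ be affine with slope $\lambda>0$. Let $J$ be an open interval such that $y,Ty\in I$ and $Ty\ne y$ for all $y\in J$. Then $K(y)=\big|\int_y^{Ty}dz/\rho(z)\big|$ is strictly quasi-concave on $J$.
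\end{lemma}

\begin{proof}
Changing $y$ to $-y$ if necessary, assume $v(y):=Ty-y>0$ on $J$. Since $v(Ty)=\lambda v(y)$, we have
\[
v(y)K'(y)=\chi(Ty)-\chi(y),\qquad \chi=v/\rho .
\]
Take $y_1<y_2<y_3$ in the interval $I\cap\{v>0\}$, and let $c=\min\{\chi(y_1),\chi(y_3)\}>0$. The function $v-c\rho$ is strictly concave and is nonnegative at $y_1$ and $y_3$. Hence $\chi(y_2)>c$.

Now suppose $\chi(Ty)\le\chi(y)$. By the inequality just proved, $\chi>\chi(Ty)$ on $(y,Ty)$, and $\chi$ is strictly decreasing from $Ty$ onward. Hence $\chi(Tz)<\chi(z)$ for every $z>y$ in $J$. Thus $K'(y)\le0$ implies $K'(z)<0$ for all $z>y$.
\end{proof}

\subsection{Method of Truncated Moments}

\begin{prop}
Under (C1), MTuM is well posed.
\end{prop}

\begin{proof}
Shift $f$ so that its mode is $0$. The conditional density is $wf(y)/\tau$, with $\tau=\int_s^tf$. By Note \ref{note:crit}, it suffices to show that its differences and directional derivatives have at most two zeros $y\in(s,t)$.

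\emph{Differences.} Let the second window have mass $\tau'$. The two densities agree exactly where
\[
\Lambda(y):=\log\frac{f(y)}{f(Ty)}=\int_y^{Ty}\psi(z)\,dz\qquad\text{equals}\qquad c:=\log\frac{\lambda\tau}{\tau'} .
\]

Suppose first that $T$ has no fixed point in $(s,t)$. Interchanging the windows if necessary, assume $Ty>y$ there. Split $(s,t)$ into the consecutive, possibly empty, intervals
\[
J_-=\{Ty<0\},\qquad J_0=\{y\le0\le Ty\},\qquad J_+=\{y>0\}.
\]
By Lemma \ref{lem:qc} with $\rho=|r|$, the function $\Lambda$ is negative and strictly quasi-convex on $J_-$. Likewise, it is positive and strictly quasi-concave on $J_+$. On $J_0$ we have $\Lambda'(y)=\lambda\psi(Ty)-\psi(y)>0$. If $c\ge0$, all solutions of $\Lambda=c$ lie in $J_0\cup J_+$, where $\Lambda$ is strictly quasi-concave. If $c<0$, they lie in $J_-\cup J_0$, where $\Lambda$ is strictly quasi-convex. So there are at most two.

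Suppose next that $T$ has a fixed point $y_0\in(s,t)$. By interchanging the windows and reflecting, assume $\lambda>1$ and $y_0\ge0$. The second window then strictly contains the first, so $\tau'>\tau$ and $e^c<\lambda$. Put $\phi=1/f$. This function is convex by Lemma \ref{lem:shape}, and $\phi'(y)$ has the sign of $y$. The function $D(y)=\phi(Ty)-e^c\phi(y)$ has the sign of $\Lambda(y)-c$, and
\[
D'(y)=(\lambda-e^c)\,\phi'(Ty)+e^c\big(\phi'(Ty)-\phi'(y)\big).
\]
Let $y_1=T^{-1}(0)\in[0,y_0]$. For $y<y_1$ we have $Ty<\min(0,y)$, so $D'(y)<0$. For $y>y_0$ we have $Ty>y>0$, so $D'(y)>0$. On $(y_1,y_0)$ we have $0<Ty<y$. By Lemma \ref{lem:qc}, there is $y_2\in[y_1,y_0]$ such that $\Lambda$ decreases strictly on $[y_1,y_2]$ and increases strictly on $[y_2,y_0]$.

Consequently, on $(-\infty,y_2]$ the function $\Lambda-c$ is negative to the right of any zero, and on $[y_2,\infty)$ it is positive to the right of any zero. Again there are at most two zeros.

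\emph{Derivatives.} A directional derivative of the density is the density multiplied by $c-\ell(y)\psi(y)$, where now $c=\tau^{-1}\int_s^t\ell\psi f$. If $c=0$, the only possible zeros are $0$ and the zero of $\ell$. Let $c\ne0$. The zeros then solve $\ell=cr$, and by (C1) there are at most two on each side of $0$.

If $\ell$ does not vanish in $(s,t)$, the sign of $\psi=c/\ell$ is the same at all zeros. So they lie on one side of $0$.

Otherwise, rescale the direction so that $\ell(y)=y-y_0$, with $y_0\in(s,t)$. If $c<0$, all zeros lie strictly between $0$ and $y_0$, and hence on one side of $0$. If $c>0$, integration by parts gives
\[
c=1-\frac{(t-y_0)f(t)+(y_0-s)f(s)}{\tau}<1 .
\]
Since $r'<1$ by Lemma \ref{lem:shape}, we get $(\ell-cr)'=1-cr'>0$. So there is at most one zero on each side of $0$.
\end{proof}

\subsection{Method of Fixed Censored Moments}

\begin{prop}
MCM is well posed for every $f$.
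\end{prop}

\begin{proof}
Here $S_{\bt}(x)=S(y)$. A difference $S(y)-S(Ty)$ vanishes only at a fixed point of $T$. A directional derivative $-\ell(y)f(y)$ vanishes only at a zero of $\ell$. Apply Note \ref{note:crit}.
\end{proof}

\begin{note}
By strict convexity of $L$, the moments of a law on $[0,1]$ lie in $\Omega[V_\infty]$ exactly when the law is neither a point mass nor carried by $\{0,1\}$. So, for $n\ge2$, Theorem \ref{thm:main}(ii) shows that almost surely the MCM estimator exists if and only if some observation falls in $(d,u)$. The probability of non-existence is exactly $[1-\PP_{\bt}(d<X<u)]^n$. \qed
\end{note}

\subsection{Method of Actuarial Payment-type Moments}

\begin{prop}
Under (C2), MTCM is well posed.
\end{prop}

\begin{proof}
Here $S_{\bt}(x)=S(y)/S(s)$. Two such functions agree exactly where $\Lambda(y)=\Lambda(s)$, with $\Lambda(y)=\int_y^{Ty}dz/R(z)$. The function $\Lambda$ has the sign of $Ty-y$, and so it has at most one zero. By Lemma \ref{lem:qc}, applied on $\{Ty>y\}$ and on $\{Ty<y\}$, it takes each nonzero value at most twice on $\R$. One solution of $\Lambda(y)=\Lambda(s)$ is $y=s$, which leaves at most one in $(s,t)$.

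A directional derivative equals $S_{\bt}(x)\,[c-\ell(y)/R(y)]$, with $c=\ell(s)/R(s)$. By (C2), the equation $\ell=cR$ has at most two solutions, and one of them is $s$. Apply Note \ref{note:crit}.
\end{proof}

\section{Tweedie Families}\label{sec:tw}

The Tweedie families with variance proportional to the $p$-th power of the mean, $p\ge2$, consist of continuous laws on $(0,\infty)$. We take $p$ as known and both the mean and the dispersion as unknown. For $p=2$ these are the gamma laws. For $p>2$, after a smooth reparametrization, the densities are
\begin{equation}\label{eq:tw}
\beta\exp(z^\alpha-z\beta x)\,f_\alpha(\beta x),\qquad z,\beta>0,\qquad\alpha=\frac{p-2}{p-1},
\end{equation}
where $f_\alpha$ is the positive stable density with Laplace transform $\exp(-z^\alpha)$ \citep[Chapter 4]{Jor}. The case $p=3$ is the inverse Gaussian family.

We use two published facts. First, $f_\alpha$ is hyperbolically completely monotone for $\alpha\le1/2$ \citep{BS}. By \citet[Chapter 5]{Bon}, it therefore has the form
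\begin{equation}\label{eq:hcm}
f_\alpha(y)=Cy^{b_0}\exp\Big(-b_1y-\frac{b_2}y+\int\log\frac{v+1}{v+y}\,\Gamma_1(dv)+\int\log\frac{v+1}{v+1/y}\,\Gamma_2(dv)\Big).
\end{equation}
Here $b_0\in\R$, $b_1,b_2\ge0$, and the $\Gamma_j$ are nonnegative measures on $[1,\infty)$ with $\int v^{-1}\Gamma_j(dv)<\infty$. Second, for $0<\alpha<1$ and $y>0$ \citep[Section XVII.6]{Feller},
\begin{equation}\label{eq:series}
f_\alpha(y)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(j\alpha+1)}{j!}\sin(j\pi\alpha)\,y^{-j\alpha-1}.
\end{equation}

\begin{thm}\label{thm:tweedie}
If $2\le p\le3$, all three methods are well posed for all $0<d<u<\infty$ and all admissible $\bh$. If $p>3$, there is $\eta>0$, depending only on $p$, with the following property. For $u/d\le1+\eta$ and every admissible $\bh$, the MTuM map is not one-to-one, and its Jacobian is singular somewhere.
\end{thm}

\begin{proof}
Put $q(y)=y^2(\log f_\alpha)''(y)$. Let $2<p\le3$, so that $\alpha\le1/2$. From \eqref{eq:hcm},
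\[
q'(y)=\frac{2b_2}{y^2}+\int\frac{2yv}{(y+v)^3}\,\Gamma_1(dv)+\int\frac{2yv^2}{(1+yv)^3}\,\Gamma_2(dv).
\]
This is positive, because $b_2=0$ and $\Gamma_1=\Gamma_2=0$ would make $f_\alpha$ a gamma density.

The log-ratio of two different densities \eqref{eq:tw} has second derivative $[q(\beta x)-q(\beta'x)]/x^2$. So it is strictly convex or strictly concave if $\beta\ne\beta'$, and it is affine and nonconstant if $\beta=\beta'$. Similarly, the derivative of the log-density in a nonzero direction $(\dot z,\dot\beta)$ has second derivative $\dot\beta q'(\beta x)/x$ in $x$, and it is affine and nonconstant if $\dot\beta=0$. For $p=2$, these functions have the form $c_0+c_1x+c_2\log x$ with $(c_1,c_2)\ne(0,0)$.

In all cases they take each value at most twice on $(0,\infty)$, and conditioning on $E$ changes them only by constants. The parameter derivatives of $\PP_{\bt}(X>x)=\int_{\beta x}^\infty e^{z^\alpha-zy}f_\alpha(y)\,dy$ tend to zero as $x\to0$ and as $x\to\infty$, and the same is true for the gamma laws. So Note \ref{note:crit} gives well-posedness.

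Now let $p>3$, so that $\alpha>1/2$. The first two coefficients in \eqref{eq:series} are then positive. Hence, for large $y$,
\[
\log f_\alpha(y)=\text{const}-(1+\alpha)\log y+By^{-\alpha}+\cdots,\qquad B>0,
\]
where the expansion is a convergent power series in $y^{-\alpha}$. Differentiating termwise,
\[
q(y)=1+\alpha+B\alpha(\alpha+1)y^{-\alpha}+O(y^{-2\alpha}).
\]
So $q$ tends to $1+\alpha$ from above, while $q\le0$ at a mode of $f_\alpha$. There are therefore $c\in\R$ and $y_1<y_2<y_3$ at which $q-c$ has the strict signs $-,+,-$. Choose $\eta$ so that these signs persist on the intervals $[y_i,(1+\eta)y_i]$, and let $u/d\le1+\eta$.

For fixed $\beta$, we have $\partial_z\mu_1=-\beta\,\mathbb{C}ov(h_1(X),X\mid d<X\le u)<0$, and $\mu_1\to h_1(d)$ as $z\to\infty$. Let $J=[y_1/d,y_3/d]$, and fix $m$ with $h_1(d)<m<\min_{\beta\in J}\mu_1(1,\beta)$. The equation $\mu_1(z,\beta)=m$ defines a $C^1$ function $z(\beta)$ on $J$.

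Let $g$ be the density on $[d,u]$ proportional to $x^{-c}e^{-\zeta x}$, with $\zeta\in\R$ chosen so that its $h_1$-moment is $m$. The log-ratio of the truncated model density to $g$ has second derivative $[q(\beta x)-c]/x^2$. By Lemma \ref{lem:cross}(b), the function $\mu_2(z(\beta),\beta)-\int h_2g$ has the signs $-,+,-$ at $\beta=y_1/d,\ y_2/d,\ y_3/d$. It thus has two zeros, which give two parameters with equal moments. By Rolle's theorem, the derivative of $\bmu$ along the curve $(z(\beta),\beta)$ vanishes somewhere between them.
\end{proof}

\section{Examples}\label{sec:ex}

The table lists standard severity models with the baseline density of the log-loss. The shape constants $c_1,c_2,\nu>0$ are known.

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
Loss model & $f(y)\propto$ & $r(y)$ & $\gamma_\pm$\\
\hline\hline
Lognormal & $e^{-y^2/2}$ & $1/y$ & $0$\\
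Weibull, transformed gamma & $\exp(c_1y-e^y)$ & $1/(e^y-c_1)$ & $0$\\
Loglogistic, Burr, GB2 & $e^{c_1y}(1+e^y)^{-c_1-c_2}$ & $\frac1{c_2}+\frac{1+c_1/c_2}{c_2e^y-c_1}$ & $0$\\
Log-$t$, log-Cauchy & $(\nu+y^2)^{-(\nu+1)/2}$ & $\frac{y+\nu/y}{\nu+1}$ & $\frac1{\nu+1}$\\
\hline
\end{tabular}
\end{center}

The functions $1/y$ and $1/(e^y-1)=\frac12(\coth\frac y2-1)$ are strictly convex for $y>0$ and strictly concave for $y<0$. So every model in the table satisfies (C1), as do the reflected models, such as the Fr\'echet. By Lemma \ref{lem:shape} and Theorem \ref{thm:main}, all three methods are well posed for them.

In the first three rows the boundary laws are exponential, that is, Pareto I on the loss scale. This gives a simple existence test. Let $\bh=(x,x^2)$ and $\widehat\mu_1<(d+u)/2$, and fit the Pareto I model by MTuM as in \citet[Theorem 3.2]{P21}. The two-parameter MTuM estimator exists if and only if $\widehat\mu_2-\widehat\mu_1^{\,2}$ is positive and smaller than $\mathbb{V}ar(X\mid d<X\le u)$ under that Pareto fit. The test is the same for all of these models.

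The last row shows that log-concavity is not necessary for (C1). The following examples show how (C1) can fail.

\begin{enumerate}[label=(\roman*)]
\item Let $f(y)\propto\exp(-y^2/2+\frac12\cos y)$. This density is symmetric and analytic, and it is log-concave with $\psi'\ge1/2$. But $r''=(2\psi'^2-\psi\psi'')/\psi^3$ is negative at $y=7\pi/2$. So truncated moments fail to identify $(\xi,\sigma)$, for every pair of thresholds and every admissible $\bh$.
\item For the contaminated normal law $0.9N(0,1)+0.1N(0,9)$, we have $\psi(2)\approx1.68$, $\psi(4)\approx0.52$ and $\psi(y)\to\infty$. So $r$ is not convex on $(0,\infty)$, and MTuM again fails. MCM is well posed for this model.
\item The law with Mills ratio $R(y)=e^{-y}(3+\sin y)$ satisfies (C2), since $R''=e^{-y}(3-2\cos y)$. As $y\to-\infty$,
\[
\psi=\frac{1+R'}{R}=\frac{\cos y}{3+\sin y}-1+o(1).
\]
So $|r|$ is bounded near $-\infty$ and has no limit there, and it cannot be convex. Here MTCM is well posed and MTuM is not.
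\end{enumerate}

\section{Concluding Remarks}\label{sec:end}

For smooth location-scale families on $\R$, we have characterized when each fixed-threshold method is well posed and for which samples its estimator then exists. The three classes of models are strictly nested: MTuM has the smallest, MTCM a larger one, and MCM all of them. This is the same order as the one found numerically for the Pareto efficiencies by \citet{P21}.

Several questions remain. Theorem \ref{thm:main} uses one pair of finite thresholds for both moments, while the original definition allows a separate pair for each. For Tweedie families we have not determined the solvability regions. For $p>3$ we have treated only MTuM with a small ratio $u/d$. Models with an unknown shape parameter would require control of one more crossing.

\appendix

\section{Solvability Regions and Necessity in Theorem \ref{thm:main}}\label{app:A}

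We treat MTuM and MTCM together, with the notation
\[
(\rho,\,O,\,W_\gamma,\,m^0)=
\begin{cases}
(r,\ \{\psi>0\},\ U_\gamma,\ \bar m)&\text{for MTuM},\\
(R,\ \R,\ V_\gamma,\ h_1(1))&\text{for MTCM}.
\end{cases}
\]
For $[s,t]\subset O$, consider the function
\begin{equation}\label{eq:rate}
x\mapsto\exp\Big(-\int_0^x\frac{w\,dz}{\rho(s+wz)}\Big),\qquad 0\le x<1 .
\end{equation}
For MTuM it is proportional to the conditional density. For MTCM it is the conditional survival function.

\begin{lemma}\label{lem:comp}
Let $(m_1,m_2)=\bmu(s,w)$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $[s,t]\subset O$ and that $m_1$ is in the domain of $W_\gamma$, where $\gamma\in\R$. If $\rho'<\gamma$ on $[s,t]$, then $m_2<W_\gamma(m_1)$. If $\rho'>\gamma$ on $[s,t]$, then $m_2>W_\gamma(m_1)$.
\item For MTuM under (C1), $m_2<U(m_1)$ for every window.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $\kappa$ so that $G_{\gamma,\kappa}$, respectively $H_{\gamma,\kappa}$, has $h_1$-moment $m_1$. Since \eqref{eq:rate} is strictly decreasing, $m_1<m^0$, and so $\kappa>0$. Let $\Lambda$ be the log-ratio of $e_{\gamma,\kappa}$ to \eqref{eq:rate}. Then $\Lambda'(x)$ has the sign of
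\begin{equation}\label{eq:sign}
\frac1\kappa+\gamma x-\frac{\rho(s+wx)}w .
\end{equation}
If $\rho'<\gamma$, this is strictly increasing, so $\Lambda$ is strictly quasi-convex. For MTuM, apply Lemma \ref{lem:cross}(b). For MTCM, $\Lambda(0)=0$, so the difference of the survival functions has the sign pattern required in Lemma \ref{lem:cross}(a). If $\rho'>\gamma$, exchange the two laws.

(b) Let the mode be $0$. By reflection, assume $m_1\le\bar m$. Then $t>0$, since otherwise the conditional density would be strictly increasing. If $s>0$, use (a) with $\gamma=\gamma_+$.

If $s\le0$, choose $\kappa\ge0$ as before, with $\gamma=\gamma_+$. The log-ratio of the densities has derivative $w\psi(s+wx)-\kappa/(1+\gamma\kappa x)$. This is negative where $s+wx<0$. Where $s+wx>0$, it is positive if $\kappa=0$, and it has the sign of the strictly increasing function \eqref{eq:sign} if $\kappa>0$. So the log-ratio is again strictly quasi-convex.
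\end{proof}

\begin{proof}[Proof of the formulas for $\Omega$]
Consider one of the three methods under its shape condition, if any, and let $\Omega^*$ be the region claimed for it. This region is open and connected. By strict convexity of $L$ and Lemmas \ref{lem:shape} and \ref{lem:comp}, we have $\Omega\subset\Omega^*$. By well-posedness, $\Omega$ is open. So it suffices to show that $\Omega$ is closed in $\Omega^*$.

Let $\bmu(s_n,w_n)\to\bm m\in\Omega^*$, and let $Q_n$ be the corresponding law of $Z$ given $X\in E$. Along a subsequence, $s_n\to s_\infty$ and $t_n\to t_\infty$ in $[-\infty,\infty]$, and $Q_n\to Q$ weakly. The law $Q$ has moments $\bm m$. Hence it is not a point mass, it is not carried by $\{0,1\}$, and it is not one of the laws that define the upper boundary of $\Omega^*$.

If $-\infty<s_\infty<t_\infty<\infty$, then $\bm m\in\Omega$ by continuity. We show that each of the other cases gives an excluded $Q$.

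\emph{Case 1: $s_\infty<t_\infty$, and one of them is infinite.} Then $w_n\to\infty$, and $\PP(X\in E)$ stays away from zero. The variable $Z$ differs from a constant, depending on $n$, by at most $|\varepsilon|/w_n$. So $Q$ is a point mass.

\emph{Case 2: $s_\infty=t_\infty$.} For MCM, and for MTCM with $s_\infty<\infty$, we have $Q_n((0,1))\to0$. So $Q$ is carried by $\{0,1\}$. For MTuM with $s_\infty$ finite, $Q$ is the uniform law $G_{\gamma_+,0}$. For MTuM, reflection turns $s_\infty=-\infty$ into $s_\infty=+\infty$.

It remains to treat MTuM and MTCM with $s_\infty=+\infty$. This is a version of the generalized Pareto limit for excesses over high thresholds \citep{BdH,Pick}. Let $\gamma$ be $\gamma_+$ or $\gamma_0$, respectively. Along a further subsequence, $\kappa_n:=w_n/\rho(s_n)\to\kappa\in[0,\infty]$. By the mean value theorem, the integrand in \eqref{eq:rate} is
\[
\frac{\kappa_n}{1+\gamma_n(z)\kappa_nz},\qquad\text{where }\rho'(s_n)\le\gamma_n(z)\le\gamma\ \text{ and }\ \rho'(s_n)\to\gamma .
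\]
\begin{itemize}
\item If $\gamma$ and $\kappa$ are finite, the integrand converges uniformly to that of \eqref{eq:gp}. So $Q$ is $G_{\gamma,\kappa}$ or $H_{\gamma,\kappa}$.
\item If $\gamma<\infty=\kappa$, the integrand is at least $\kappa_n/(1+\gamma\kappa_nz)$. So $Q_n$ is stochastically no larger than $G_{\gamma,\kappa_n}$ or $H_{\gamma,\kappa_n}$, and $Q$ is the point mass at $0$.
\item If $\gamma=\infty$, the method is MTCM. For large $n$, the integrand is at most $1/(R'(s_n)z)$. So $Q_n((\delta,1))\to0$ for each $\delta>0$, and $Q$ is carried by $\{0,1\}$. \qedhere
\end{itemize}
\end{proof}

\begin{lemma}\label{lem:fold}
Let $\gamma\in\R$, and let $J_1,J_2\subset O$ be compact intervals with disjoint interiors. Suppose that $\rho'-\gamma$ has strictly opposite signs at the two endpoints of each. Then $\bmu$ is not one-to-one. If $J_1$ and $J_2$ share an endpoint, the Jacobian is also singular somewhere.
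\end{lemma}

\begin{proof}
The formulas $f(s+wx)/\int_0^1f(s+wz)\,dz$ and $S(s+wx)/S(s)$ extend $\bmu$ to a $C^1$ map of $(s,w)\in\R^2$. For $s\in O$,
\[
\mu_1(s,0)=m^0,\qquad\partial_w\mu_1(s,0)=-C/\rho(s).
\]
Here $C=\int_0^1(x-\frac12)h_1(x)\,dx>0$ for MTuM, and $C=\int_0^1xh_1'(x)\,dx>0$ for MTCM.

Let $J=J_1\cup J_2$. Choose $\delta>0$ so that $\partial_w\mu_1<0$ on $J\times[0,\delta]$. Decrease $\delta$ so that, for each endpoint $y$ of $J_1$ or $J_2$, the interval $[y,y+\delta]$ lies in $O$ and $\rho'-\gamma$ keeps its strict sign on it. Choose $m$ in the domain of $W_\gamma$ with $\max_{s\in J}\mu_1(s,\delta)<m<m^0$. The equation $\mu_1(s,w)=m$ then defines a $C^1$ function $w(s)\in(0,\delta)$ on $J$.

By Lemma \ref{lem:comp}(a), the function $\mu_2(s,w(s))-W_\gamma(m)$ has opposite signs at the endpoints of each $J_i$. So it vanishes at an interior point of each, which gives two parameters with moments $(m,W_\gamma(m))$. If $J$ is an interval, Rolle's theorem gives a point at which the derivative of $\bmu(s,w(s))$ vanishes.
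\end{proof}

\begin{proof}[Proof of necessity and of part (iv)]
Assume that $\bmu$ is one-to-one, or that its Jacobian is nonsingular everywhere.

First, $\rho'$ is not constant on any subinterval of $O$. Otherwise, for windows inside that subinterval, \eqref{eq:rate} would depend only on $w/\rho(s)$. Then $\bmu$ would be constant along a curve $w=\kappa\rho(s)$ with $\kappa$ small.

Second, $\rho'$ is monotone on each component of $O$. Otherwise there would be $\gamma$ and points $y_1<y_2<y_3$ of that component at which $\rho'-\gamma$ has strictly alternating signs. Lemma \ref{lem:fold} excludes this. Hence $\rho'$ is strictly monotone on each component.

For MTCM, this means that $R$ is strictly convex or strictly concave on $\R$. A positive function on $\R$ cannot be strictly concave. So (C2) holds.

For MTuM, each component of $O$ has a finite left endpoint, because a positive integrable function cannot decrease on a half-line $(-\infty,y)$. At that endpoint $\psi=0$, so $r\to+\infty$. The monotone function $r'$ must therefore be increasing, with limit $-\infty$ at that endpoint. Thus $r$ is strictly convex on each component of $\{\psi>0\}$. By reflection, $|r|$ is strictly convex on each component of $\{\psi<0\}$. If $\psi$ has only one zero, this is (C1), and part (iv) is proved.

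Finally, let the MTuM map be one-to-one. If $O$ had two components, then $r'-\gamma$ would change sign on both for a sufficiently negative $\gamma$, contrary to Lemma \ref{lem:fold}. So $\{\psi>0\}$ is an interval, and by reflection so is $\{\psi<0\}$. Since $f$ is integrable, the first is unbounded above and the second is unbounded below. Hence $\{\psi=0\}$ is a nonempty compact interval. If it had positive length, all windows inside it would give the uniform law. So $\psi$ has exactly one zero, and (C1) holds.
\end{proof}

\section{Remaining Proofs}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:mtm}]
For a cdf $G$, put
\begin{align*}
\bm M(G)&=\int_a^{1-b}\bh(G^{-1}(v))\,dv,\\
\bm C(G)&=\bh(d)G(d)+\int_{G(d)}^{G(u)}\bh(G^{-1}(v))\,dv+\bh(u)(1-G(u)).
\end{align*}
Then $\bm C(F(\cdot|\bt))=\bmu(\bt)$, and $\bm C(F_n)=\widehat{\bmu}$ for the empirical cdf $F_n$. Subtraction gives
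\begin{multline}\label{eq:id}
\bm M(G)+a\bh(d)+b\bh(u)-\bm C(G)\\
=\int_a^{G(d)}[\bh(G^{-1}(v))-\bh(d)]\,dv+\int_{G(u)}^{1-b}[\bh(G^{-1}(v))-\bh(u)]\,dv .
\end{multline}
In the first integral, $G^{-1}(v)$ lies between $G^{-1}(a)$ and $d$. In the second, it lies between $u$ and $G^{-1}(1-b)$. If $G\to F$ pointwise, these two quantiles tend to $d$ and $u$. The right side of \eqref{eq:id} is then $o(|G(d)-F(d)|+|G(u)-F(u)|)$.

Write $\widetilde{\bt}=\widehat{\bt}_{\rm MTM}$. The right side of \eqref{eq:id} is $o_P(n^{-1/2})$ for $G=F_n$, and it is $o_P(|\widetilde{\bt}-\bt_0|)$ for $G=F(\cdot|\widetilde{\bt})$. The MTM equations say that $\bm M(F(\cdot|\widetilde{\bt}))=\bm M(F_n)+O_P(n^{-1})$, where the error comes from rounding $na$ and $nb$. Therefore, with $\bm A=\bm A(\bt_0)$,
\[
\bm A(\widetilde{\bt}-\bt_0)+o_P(|\widetilde{\bt}-\bt_0|)=\widehat{\bmu}-\bmu(\bt_0)+o_P(n^{-1/2}).
\]
Since $\bm A$ is nonsingular, $\widetilde{\bt}-\bt_0=O_P(n^{-1/2})$, and then
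\[
\widetilde{\bt}-\bt_0=\bm A^{-1}(\widehat{\bmu}-\bmu(\bt_0))+o_P(n^{-1/2}).
\]
The equation $\bmu(\widehat{\bt}_{\rm MCM})=\widehat{\bmu}$ gives the same expansion for $\widehat{\bt}_{\rm MCM}$.
\end{proof}

The same proof covers an absent threshold ($a=0$ or $b=0$), provided that $\bh(Z)$ is square integrable. The corresponding terms in \eqref{eq:id} are then omitted.

\begin{proof}[Proof of Lemma \ref{lem:shape}]
The derivative of a positive, strictly convex $C^1$ function on a right half-line increases strictly to a limit in $[0,\infty]$. This gives the assertions on $\gamma_0$, and also $r'<\gamma_+$ and $\gamma_+\ge0$.

Assume (C1), with mode $0$. If $\gamma_+>1$, then $\psi(y)\le1/y$ for large $y$. So $f(y)\ge c/y$ for some $c>0$, which contradicts integrability. Hence $\gamma_+\le1$. Reflection gives the assertions on $\gamma_-$. For $y\ne0$ we thus have $\psi'+\psi^2=\psi^2(1-r')>0$. Since $(1/f)''=(\psi'+\psi^2)/f$, the function $1/f$ is convex.

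The implication from (C1) to (C2) is akin to the inheritance results for local $\rho$-concavity in \citet{MS}. From $R'=\psi R-1$ we get $R''=(\psi'+\psi^2)R-\psi$, which is positive for $y<0$.

For $y>0$ we have $(rf)'=-(1-r')f<0$. The limit of $rf$ at infinity is zero, because $r$ grows at most linearly and $f$ is integrable. Hence
\[
r(y)f(y)=\int_y^\infty(1-r'(z))f(z)\,dz<(1-r'(y))S(y),
\]
and $R''=\psi^2[(1-r')R-r]>0$. So (C2) holds. The same integral shows that $r/R\to1-\gamma_+$. Therefore $R'=R/r-1\to\gamma_+/(1-\gamma_+)$.
\end{proof}

\end{document}
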